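# Affine Rigidity of Horospherical Depth and the Busemann Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Chang and Mostajeran extended Tukey's depth to Hadamard manifolds by replacing halfspaces with horoballs. They showed that the resulting horospherical depth and its set of maximizers, the Busemann median, are equivariant under isometries. We determine all transformations with this property. A surjection between Hadamard manifolds of dimension $d\ge2$ preserves the depth if and only if it is an affine diffeomorphism. Neither continuity nor any further curvature condition is assumed. Every other surjection fails on a small sample: there are at most $6d+7$ observations for which the image of the median and the median of the image are disjoint. Thirteen observations suffice when the curvatures have a negative upper bound, and for $C^1$ diffeomorphisms the failure also occurs for a smooth density. The Busemann median therefore determines the Levi-Civita connection and depends on nothing else. In particular, no chart of a nonflat Hadamard manifold turns it into Tukey's median. We also extend the fundamental theorem of affine geometry to all Hadamard manifolds: a bijection that preserves horospheres in both directions is affine.

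## 1. Introduction

### 1.1. The Euclidean picture

Tukey's halfspace depth [19, 7] is usually written with an inner product, but it does not depend on that inner product. Its invariance under affine bijections is the first of the depth axioms of Zuo and Serfling [20].

In dimension at least two, no larger invariance is possible. The Tukey median of two points is the segment joining them, so a bijection that commutes with the median maps lines onto lines. By the fundamental theorem of affine geometry [2, Section 2.6], such a bijection is affine. Tukey's median thus carries exactly the same information as the affine structure of $\mathbb R^d$.

### 1.2. The manifold question and related work

On a Hadamard manifold $X$ with visual boundary $\partial X$ and Busemann functions $B_\xi$, Jiang, Chang and Mostajeran [14] define

$$
D(z;\mathbb P)=\inf_{\xi\in\partial X}\mathbb P\{x:B_\xi(x)\ge B_\xi(z)\},\qquad 
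\mu_*(\mathbb P)=\operatorname*{arg\,max}_{z\in X}D(z;\mathbb P).
$$

They prove equivariance under isometries [14, Theorem 4.2] and propose it as the counterpart of affine invariance. We ask the converse question: **how much of the geometry of $X$ does the Busemann median determine?**

The question matters whenever a sample space carries several reasonable metrics, as the space of covariance matrices does. Its answer decides which changes of metric leave the estimator unchanged. It also decides whether the estimator is just Tukey's median in suitable coordinates.

The closest geometric results concern particular spaces. Guts [11] found families of horocycles in hyperbolic space whose preservation forces a bijection to be an isometry. Jeffers [13] and Li and Wang [16] treat maps that preserve geodesics in constant curvature. Su and Tan [18] classify horosphere-preserving diffeomorphisms of Teichmüller space. We claim no novelty for our horosphere statement when both manifolds are Euclidean or both are real hyperbolic. Besson, Courtois and Hersonsky [3] study a different kind of horospherical rigidity, in which the data are the Riemannian geometry of the horospheres of a closed manifold. Here horospheres are given only as subsets.

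On the statistical side, Louvet and Paindaveine [17, Theorem 4.3] show that, among complete connected Riemannian manifolds, two metric versions of halfspace depth agree only on Euclidean spaces, spheres and hyperbolic spaces. They compare two depths in one geometry, whereas we compare one depth in two geometries. To our knowledge, the maps that preserve horospherical depth, or horospheres, have not been determined for general Hadamard manifolds.

### 1.3. Opposite horoballs as the source of rigidity

Suppose that two Hadamard metrics have the same horoballs. A family of concentric horospheres is then equidistant for both metrics. Differentiating this condition relates the Hessian of a Busemann function to the difference of the two connections.

Every tangent hyperplane touches two horoballs, one on each side. The two resulting identities have opposite signs, while both Hessians are positive semidefinite. This forces the Hessian terms to vanish. What remains is an algebraic condition on the difference of the connections, and imposing it for both metrics makes that difference zero.

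The rest of the proof recovers horoballs and differentiability from the medians of small samples.

### 1.4. Results and scope

The main result, Theorem 3.2, identifies the depth-preserving maps with the affine ones and gives equivalent conditions in terms of medians, horoballs and horospheres. Theorem 4.1 makes the required sample size independent of the dimension on visibility manifolds. Theorem 4.2 shows that the rigidity does not depend on ties or atoms.

| Result | Geometry | Assumption on the map | Measures tested |
|---|---|---|---|
| Theorem 3.2 | Hadamard | surjective | at most $6d+7$ observations |
| Theorem 4.1 | visibility | surjective | at most $13$ observations |
| Theorem 4.2 | Hadamard | $C^1$ diffeomorphism onto an open set | smooth densities |

### 1.5. Organization

Section 2 fixes notation. Section 3 states the main theorem and the propositions behind it. Section 4 gives the two refinements, Section 5 treats examples, and Section 6 discusses limitations. Complete proofs are in the appendices.

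## 2. Busemann functions and horoball hulls

Throughout, $X$ and $Y$ are smooth Hadamard manifolds of dimension at least two.

### 2.1. Busemann functions

We write

$$
H_\xi(t)=\{B_\xi\le t\},\qquad \Sigma_\xi(t)=\{B_\xi=t\},\qquad H^\circ_{\xi,z}=\{B_\xi<B_\xi(z)\}
$$

for horoballs, horospheres and open horoballs. The following facts are standard; see [1, §3], [4, Chapter II.8] and [12, Proposition 3.1].

**Proposition 2.1.**

1. Each $B_\xi$ is convex and $C^2$, and $\|\operatorname{grad}B_\xi\|\equiv1$. The integral curves of $-\operatorname{grad}B_\xi$ are the unit-speed geodesics ending at $\xi$.
2. Both $B_\xi(p)$ and $\operatorname{grad}_pB_\xi$ are continuous in $(\xi,p)$. For fixed $p$, the map $\xi\mapsto\operatorname{grad}_pB_\xi$ is a homeomorphism from $\partial X$ onto the unit sphere $S_pX$.
3. If $y_j\to\xi$, then $\operatorname{dist}(z,y_j)-\operatorname{dist}(x,y_j)\to B_\xi(z)-B_\xi(x)$.
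4. Up to additive constants, the Busemann functions of a product $X_1\times\dots\times X_m$ are the functions $\sum_i a_iB_{\xi_i}(x_i)$ with $\xi_i\in\partial X_i$, $a_i\ge0$ and $\sum_i a_i^2=1$.

Convexity gives

$$
B_\xi(x)\ge B_\xi(p)+\langle\operatorname{grad}_pB_\xi,\exp_p^{-1}x\rangle. \tag{2.1}
$$

The gradient flow identifies $X$ with $\Sigma_\xi(t)\times\mathbb R$, so $\Sigma_\xi(t)$ and its two sides are connected. The function $B_\xi-t$ is the signed distance to $\Sigma_\xi(t)$. The supremum of $B_\xi$ on a ball with center $c$ and radius $r$ is $B_\xi(c)+r$.

### 2.2. Hulls and samples

The *horoball hull* of a nonempty finite set $S$ is the intersection of all horoballs containing it:

$$
[S]=\{z:B_\xi(z)\le\max\nolimits_S B_\xi\ \text{ for all }\xi\in\partial X\}.
$$

This hull was studied in [10]; see [5] for horospherical convexity in general. We abbreviate $[\{x,y\}]$ to $[x,y]$. In the hyperbolic plane, $[x,y]$ is a lens bounded by two horocyclic arcs.

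A *sample* is a finite list of points, with repetitions allowed, identified with its empirical measure. Its median is nonempty because its depth takes finitely many values. The median of the sample $(x,y)$ is $[x,y]$. We also apply $D$ and $\mu_*$ to finite measures, since normalization does not change the median.

## 3. Affine invariance and its converse

### 3.1. The main theorem

A diffeomorphism is *affine* if it carries one Levi-Civita connection to the other. Equivalently, it maps constant-speed geodesics to constant-speed geodesics.

**Definition 3.1.** A map $\varphi:X\to Y$ is *compatible* with $\mathbb P$ if

$$
\varphi(\mu_*(\mathbb P))\cap\mu_*(\varphi_\#\mathbb P)\ne\varnothing .
$$

A bijection $\varphi$ *matches horoballs* if a set $A\subset X$ is a horoball exactly when $\varphi(A)$ is one. Matching horospheres is defined in the same way.

Compatibility is weaker than equivariance. When it fails, no choice of representatives from the two median sets can make them agree.

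**Theorem 3.2 (Affine rigidity).** *Let $d$ be the larger of $\dim X$ and $\dim Y$. For a surjective map $\varphi:X\to Y$, the following are equivalent.*

1. *$\varphi$ is an affine diffeomorphism.*
2. *$\varphi$ is Borel, and $D(\varphi(z);\varphi_\#\mathbb P)=D(z;\mathbb P)$ for every $z$ and every Borel probability measure $\mathbb P$.*
3. *$\varphi$ is compatible with every sample of at most $6d+7$ observations taking at most $d+3$ distinct values.*
4. *$\varphi$ is a bijection that matches horoballs.*
5. *$\varphi$ is a bijection that matches horospheres.*

Conditions (3)–(5) assume no continuity or measurability. For Euclidean spaces, the implication (5)⇒(1) is the fundamental theorem of affine geometry, and we quote that case.

### 3.2. From medians to horoballs

The first step recovers hulls from medians. It uses samples with two heavy atoms, whose masses differ by one observation, together with a few light ones.

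**Proposition 3.3.** *Let $k\ge1$. Suppose that a surjection $\varphi:X\to Y$ is compatible with all samples of at most $6k+1$ observations taking at most $k+2$ distinct values. Then $\varphi$ is bijective, and $\varphi([S])=[\varphi(S)]$ whenever $|S|\le k$.*

Hulls of $d+1$ points in turn determine the topology and the horoballs.

**Proposition 3.4.** *A bijection satisfying $\varphi([S])=[\varphi(S)]$ for $|S|\le d+1$ is a homeomorphism and matches horoballs.*

### 3.3. From horoballs to the connection

Nested horoballs are concentric (Lemma A.2). A map that matches horoballs therefore satisfies

$$
B_{\xi'}\circ\varphi=f_\xi\circ B_\xi\qquad(\xi\in\partial X), \tag{3.1}
$$

where $\xi\mapsto\xi'$ is a bijection $\partial X\to\partial Y$ and each $f_\xi:\mathbb R\to\mathbb R$ is strictly increasing.

**Proposition 3.5.** *A homeomorphism of $X$ onto an open subset of $Y$ that satisfies (3.1) is an affine diffeomorphism onto $Y$.*

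### 3.4. Recovering a horoball from its boundary

Condition (5) does not say which side of a horosphere is the inside. Call $\xi$ *two-sided* if $B_\xi+B_\eta$ is constant for some $\eta$, and *one-sided* otherwise. The former condition appears in [14, Proposition 3.3].

For a horosphere $\Sigma$, let $N(\Sigma)$ be the set of points that lie on two distinct horospheres, both disjoint from $\Sigma$. This set is defined by incidence alone.

**Proposition 3.6.** *If $\xi$ is two-sided, then $N(\Sigma_\xi(t))=\varnothing$. If $\xi$ is one-sided, then $N(\Sigma_\xi(t))=X\setminus H_\xi(t)$. Unless $X$ is flat, the one-sided points are dense in $\partial X$.*

## 4. Smaller samples and smooth distributions

### 4.1. Visibility manifolds

A Hadamard manifold is a *visibility manifold* if any two distinct boundary points are joined by a geodesic. This holds when the sectional curvature has a negative upper bound [9]. A *homothety* is a bijection that multiplies all distances by one constant.

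**Theorem 4.1.** *Let $X$ and $Y$ be visibility manifolds and let $\varphi:X\to Y$ be surjective. The following are equivalent.*

1. *$\varphi$ is a homothety.*
2. *$\varphi$ is compatible with every sample of at most $13$ observations taking at most $4$ distinct values.*
3. *$\varphi$ is injective, and $\varphi(\mu_*(\mathbb P))=\mu_*(\varphi_\#\mathbb P)$ for every sample $\mathbb P$ of two observations.*

### 4.2. Smooth distributions

The samples used above contain repeated observations. For differentiable maps, a separate construction avoids atoms and does not require surjectivity.

**Theorem 4.2.** *Let $\varphi$ be a $C^1$ diffeomorphism of $X$ onto an open subset of $Y$. Suppose that $\varphi$ is compatible with every probability measure that has a smooth, compactly supported density. Then $\varphi$ is an affine diffeomorphism onto $Y$.*

Thus two Hadamard metrics with different connections already have disjoint population medians for some smooth distribution.

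## 5. Consequences and examples

Write the de Rham decomposition of $X$ as $\mathbb R^k\times X_1\times\dots\times X_m$, with irreducible nonflat factors $(X_i,g_i)$.

**Corollary 5.1.**

1. *A second Hadamard metric on $X$ gives the same Busemann median for every sample if and only if it equals $g_0\oplus c_1^2g_1\oplus\dots\oplus c_m^2g_m$, where $g_0$ is an inner product on $\mathbb R^k$ and the $c_i>0$ are constants.*
2. *If $X$ is irreducible, the only surjections $X\to X$ compatible with all samples are the isometries.*

Part (2) confirms that the isometry group proposed in [14] is the full invariance group on irreducible manifolds. Part (1) shows that the relative weights of the factors of a product have no effect on the median.

**Example 1 (Positive-definite matrices).** For $p\ge2$, the space $\mathbb S_p^+$ with its affine-invariant metric is the product of a line, with coordinate $\log\det M$, and the irreducible space $\{\det M=1\}$. The isometries of the second factor are generated by congruences and inversion [6]. Affine self-maps respect the splitting. Hence the bijections of $\mathbb S_p^+$ that commute with the Busemann median are exactly

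$$
M\longmapsto(\det M)^c\,AM^{\sigma}A^\top,\qquad A\in GL_p(\mathbb R),\quad \sigma=\pm1,\quad pc+\sigma\ne0 .
$$

Such a map is an isometry only when $|pc+\sigma|=1$. Likewise, all the metrics

$$
\operatorname{tr}(M^{-1}VM^{-1}V)+\beta\,(\operatorname{tr}M^{-1}V)^2,\qquad \beta>-1/p,
$$

define the same depth.

**Example 2 (Charts).** Let $X$ be nonflat and take $Y$ Euclidean in Theorem 4.2. In every global $C^1$ chart, some smooth distribution has disjoint Busemann and Tukey medians. This covers normal coordinates, the Klein and Poincaré models, and the logarithmic and Cholesky coordinates on $\mathbb S_p^+$. By Theorem 3.2, not even a discontinuous bijection with Euclidean space reconciles the two sample medians.

## 6. Discussion

### 6.1. Comparison with the Fréchet mean

Weighted Fréchet means of two points trace out geodesics at constant speed, and the first-order condition for a Fréchet mean involves only the exponential map. So the diffeomorphisms that commute with the Fréchet mean are also the affine ones. The two estimators have the same invariance, although the Busemann median uses only the order of the observations along Busemann functions.

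### 6.2. The role of the hypotheses

In dimension one, every monotone bijection preserves the depth.

Completeness is also needed. A projective map between convex open subsets of $\mathbb R^d$ preserves traces of halfspaces, and hence Tukey depth.

Finally, surjectivity cannot be dropped from the implication (2)⇒(1) of Theorem 3.2. Embed $\mathbb R^d$ as a horosphere in $\mathbb H^{d+1}$. The ambient depth of a measure on this horosphere, at a point $z$ of it, is $\inf_{a\in\mathbb R^d}\mathbb P\{x:\|x-a\|\ge\|z-a\|\}$. These sets decrease to closed halfspaces as $a$ recedes from $z$ along rays, so the infimum is Tukey's depth. The embedding preserves depth but is not affine.

### 6.3. Open problems

**Sample size.** We do not know whether the bound $6d+7$ can be replaced by an absolute constant on all Hadamard manifolds.

**Larger targets.** Must a nonconstant map that is compatible with all samples be an affine embedding?

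**Singular spaces.** Proposition 3.5 uses second derivatives. An extension to CAT(0) spaces would need another argument.

## Appendix A. Auxiliary lemmas

In the appendices, $n=\dim X\ge2$. A *regular simplex* in $T_pX$ consists of unit vectors $u_0,\dots,u_n$ with pairwise inner products $-1/n$. For every $v\in T_pX$, it satisfies

$$
\sum_i u_i=0,\qquad \sum_i\langle u_i,v\rangle^2=\frac{n+1}{n}\|v\|^2,\qquad \max_i\langle u_i,v\rangle\ge\frac{\|v\|}{n}. \tag{A.1}
$$

**Lemma A.1.** *Let $S\subset X$ be finite and nonempty.*

1. *The hull $[S]$ is compact and geodesically convex, and it lies in every closed ball containing $S$. Its complement is connected.*
2. *If $y$ lies on the geodesic segment from $x$ to $x'$, then $[x,y]\cap[y,x']=\{y\}$.*
3. *A point $p\in[S]$ is interior to $[S]$ if and only if $[p,q]\cap[S]\neq\{p\}$ for all $q\ne p$.*
4. *The interiors of hulls of $n+1$ points form a base of the topology. The open horoballs form a subbase.*

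*Proof.* (1) The hull is an intersection of closed convex sets. Suppose that $S$ lies in the closed ball of radius $r$ about $c$, and that $\operatorname{dist}(c,z)>r$. Let $\xi$ be the endpoint of the ray from $z$ through $c$. Then $B_\xi(z)>B_\xi(c)+r\ge\max_SB_\xi$, so $z\notin[S]$.

Any point outside $[S]$ can be moved radially away from a fixed point of $[S]$ without meeting $[S]$. Large spheres are connected, so the complement is connected.

(2) The closed balls having the two segments as diameters meet only at $y$. Apply (1).

(3) The condition is necessary because $[p,q]$ contains the geodesic segment from $p$ to $q$.

Conversely, suppose $p$ is not interior. Then $B_\xi(p)=\max_SB_\xi$ for some $\xi$, since otherwise compactness of $\partial X$ and the Lipschitz bound would give a ball about $p$ inside $[S]$. Put $\gamma(t)=\exp_p(t\operatorname{grad}_pB_\xi)$ and $q=\gamma(2)$. The point $\gamma(1)$ is at distance $1$ from the closed convex set $H_\xi(B_\xi(p))\supset[S]$, and $p$ is its unique nearest point there. By (1), $[p,q]$ lies in the closed unit ball about $\gamma(1)$. Hence $[p,q]\cap[S]=\{p\}$.

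(4) Take a regular simplex at $p$ and put $s_i=\exp_p(ru_i)$. By (2.1) and (A.1), $\max_iB_\xi(s_i)\ge B_\xi(p)+r/n$ for every $\xi$. So the hull of the $s_i$ lies between the closed balls of radii $r/n$ and $r$ about $p$.

If $\operatorname{grad}_pB_{\xi_i}=u_i$, the same inequalities give $\max_i(B_{\xi_i}(x)-B_{\xi_i}(p))\ge\operatorname{dist}(p,x)/n$. Thus intersections of $n+1$ open horoballs give arbitrarily small neighborhoods of $p$. ∎

**Lemma A.2.**

1. *If $H_\xi(t)\subset H_\eta(s)$, then $\xi=\eta$.*
2. *If $H_\xi(t)\cup H_\eta(s)=X$, then $B_\xi+B_\eta$ is constant.*
3. *A bijection that matches horoballs satisfies (3.1).*

*Proof.* Let $\gamma$ be a unit-speed geodesic such that, for every $r>0$, the open ball of radius $r$ about $\gamma(r)$ lies in $H_\eta(s)$. The convex function $B_\eta(\gamma(r))+r$ is then at most $s$ for $r>0$, so its derivative at $0$ is nonpositive. Hence $\operatorname{grad}_{\gamma(0)}B_\eta=-\dot\gamma(0)$, that is, $\gamma(\infty)=\eta$.

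For (1), apply this to a geodesic leaving $\Sigma_\xi(t)$ toward $\xi$. For (2), apply it to every geodesic leaving $\Sigma_\xi(t)$ in the direction $\operatorname{grad}B_\xi$. These complete geodesics cover $X$, so $\operatorname{grad}B_\eta=-\operatorname{grad}B_\xi$ everywhere.

For (3), part (1) shows that two horoballs are nested exactly when they are concentric. Thus $\varphi(H_\xi(t))=H_{\xi'}(f_\xi(t))$ for a bijection $\xi\mapsto\xi'$ and increasing bijections $f_\xi$ of $\mathbb R$. This is (3.1). ∎

**Lemma A.3.** *Fix a nonempty finite set $S$, and write $b\rightsquigarrow a$ if $[a,b]\cap[S\cup\{a\}]=\{a\}$. For each $p\notin[S]$ there are a point $w$ and a neighborhood $U$ of $p$ such that $z\rightsquigarrow w$ and $w\rightsquigarrow z$ for all $z\in U$.*

*Proof.* The set of $\xi$ with $B_\xi(p)>\max_SB_\xi$ is open and nonempty. Since $n\ge2$, it contains distinct points $\xi_1,\xi_2$. Let $u_1,u_2$ be the corresponding gradients at $p$, and put $\varepsilon=\|u_1-u_2\|/4$. Write $e(a,b)$ for the unit vector at $a$ pointing to $b$.

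**Step 1: short hulls are thin.** By Proposition 2.1(2) and compactness, there is $\delta>0$ such that

$$
B_\xi(b)-B_\xi(a)\le\operatorname{dist}(a,b)\bigl(\langle\operatorname{grad}_aB_\xi,e(a,b)\rangle+\varepsilon/2\bigr)
$$

for all $\xi$ whenever

$$
\operatorname{dist}(a,p)<1,\qquad 0<\operatorname{dist}(a,b)<\delta. \tag{A.2}
$$

Assume (A.2), let $y\in[a,b]\setminus\{a\}$, and put $v=e(a,y)-e(a,b)$. We claim that $\|v\|\le\varepsilon$. Otherwise choose $\xi$ with $\operatorname{grad}_aB_\xi=v/\|v\|$. This gradient has inner product $\|v\|/2$ with $e(a,y)$ and $-\|v\|/2$ with $e(a,b)$. By (2.1) and the choice of $\delta$, we get $B_\xi(y)>B_\xi(a)>B_\xi(b)$. This contradicts $y\in[a,b]$.

**Step 2: a sufficient condition.** Suppose that (A.2) holds and that some $\xi$ satisfies

$$
B_\xi(a)>\max\nolimits_SB_\xi,\qquad\langle\operatorname{grad}_aB_\xi,e(a,b)\rangle>\varepsilon. \tag{A.3}
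$$

By Step 1 and (2.1), each $y\in[a,b]\setminus\{a\}$ has $B_\xi(y)>B_\xi(a)$, and so lies outside $[S\cup\{a\}]$. Hence $b\rightsquigarrow a$.

**Step 3: the choice of $w$.** Let $e=(u_1-u_2)/\|u_1-u_2\|$, so that $\langle u_1,e\rangle=\langle u_2,-e\rangle=2\varepsilon$. Put $w=\exp_p(re)$ with $r>0$ small. Then (A.2) and (A.3) hold for $(a,b,\xi)=(p,w,\xi_1)$ and for $(a,b,\xi)=(w,p,\xi_2)$. They are open conditions on $(a,b)$, so they persist when the entry $p$ is replaced by any nearby point $z$. ∎

Call an open set $\Omega\subset X$ *saturated* if it contains $[S]$ whenever $S\subset\Omega$ and $|S|\le n+1$. Open horoballs are saturated.

**Lemma A.4.** *If $\Omega$ is saturated and $z$ is a boundary point of $\Omega$ in $X$, then $\Omega\subset H^\circ_{\xi,z}$ for some $\xi$.*

*Proof.* Suppose first that $z$ lies on the boundary of an open ball contained in $\Omega$. Let $u$ be the outer unit normal of that ball at $z$, and choose $\xi$ with $\operatorname{grad}_zB_\xi=u$. Choose $e_1,\dots,e_n$ that span $u^\perp$ and sum to zero. Fix $x\in\Omega$.

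For each integer $j\ge1$, the points $s_i=\exp_z(r(e_i-u/j))$ lie in $\Omega$ when $r>0$ is small enough. Since $z\notin\Omega$, it is not in the hull of $s_1,\dots,s_n,x$. So some $B_{\xi_j}$ is smaller at all these points than at $z$. By (2.1), its gradient $v_j$ at $z$ satisfies

$$
\langle v_j,e_i\rangle<\langle v_j,u\rangle/j\qquad(1\le i\le n).
$$

Summing over $i$ gives $\langle v_j,u\rangle>0$. Any limit point $v$ of $(v_j)$ has $\langle v,e_i\rangle\le0$ for all $i$, and these numbers sum to zero. Hence $v=u$. It follows that $\xi_j\to\xi$ and $B_\xi(x)\le B_\xi(z)$.

For a general boundary point $z$, take $p_j\in\Omega$ tending to $z$, and let $z_j$ be a point of $X\setminus\Omega$ nearest to $p_j$. The first case applies at $z_j$, and $z_j\to z$. Compactness of $\partial X$ gives $\xi$ with $B_\xi\le B_\xi(z)$ on $\Omega$. The inequality is strict because $\Omega$ is open and $B_\xi$ has no critical point. ∎

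**Lemma A.5.** *Let $V$ be a Euclidean space and let $\Gamma:V\times V\to V$ be symmetric and bilinear. Suppose that $\langle\Gamma(v,w),v\rangle=0$ whenever $v\perp w$. Then $\Gamma(v,w)=\langle v,w\rangle Z$ for some $Z\in V$.*

*Proof.* Put $T(u,v,w)=\langle\Gamma(u,v),w\rangle$. For mutually orthogonal $u,v,w$, apply the hypothesis to $u+w\perp v$ and use symmetry. This gives $T(u,v,w)=-T(v,w,u)$. Three applications of this identity give $T(u,v,w)=0$.

For $v\perp w$, the vector $\Gamma(v,w)$ is also orthogonal to both $v$ and $w$, so it vanishes. Finally, for any unit vectors $v,w$ we have $v+w\perp v-w$. Hence $\Gamma(v,v)=\Gamma(w,w)=:Z$, and polarization finishes the proof. ∎

## Appendix B. Proofs for Section 3

### B.1. Proof of Proposition 3.3

We represent samples by counting measures. Fix $S\subset X$ with $m=|S|\le k$, and put $K=\varphi^{-1}([\varphi(S)])$.

**Step 1: $K$ is geodesically convex.** Let $y$ lie strictly between $x$ and $x'$ on a geodesic, and put $\nu=2\delta_x+\delta_y+2\delta_{x'}$. Then $D(y;\nu)\ge3$. By Lemma A.1(2), every other point lies outside $[x,y]$ or outside $[y,x']$, and so has depth at most $2$. Thus $\mu_*(\nu)=\{y\}$.

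By compatibility, $\varphi(y)$ is a median of $\varphi_\#\nu$. Its depth is at least that of $\varphi(x)$, hence at least $2$. Points outside $[\varphi(x),\varphi(x')]$ have depth at most $1$. Therefore $\varphi(y)\in[\varphi(x),\varphi(x')]$, and $x,x'\in K$ implies $y\in K$.

**Step 2: if $z\in K$ and $z\rightsquigarrow w$, then $w\in K$.** Consider the sample of size $6m+1$ given by

$$
\nu=(2m+1)\,\delta_w+2m\,\delta_z+2\sum_{s\in S}\delta_s .
$$

We have $D(w;\nu)\ge2m+1$. Every other point lies outside $[w,z]$ or outside $[S\cup\{w\}]$, and in either case has depth at most $2m$. So $\mu_*(\nu)=\{w\}$, and $\varphi(w)$ is a median of $\varphi_\#\nu$.

Since $\varphi(z)\in[\varphi(S)]$, every set $\{B_\eta\ge B_\eta(\varphi(z))\}$ contains some $\varphi(s)$. Hence $D(\varphi(z);\varphi_\#\nu)\ge2m+2$. If $w\notin K$, some horoball contains $\varphi(S)$ and $\varphi(z)$ but not $\varphi(w)$. Then $D(\varphi(w);\varphi_\#\nu)=2m+1$, a contradiction.

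**Step 3: conclusion.** By Step 2 and Lemma A.3, every point of $X\setminus[S]$ has a neighborhood that is contained in $K$ or disjoint from $K$. Since $X\setminus[S]$ is connected, either $K\subset[S]$ or $K\supset X\setminus[S]$.

In the second case Step 1 gives $K=X$, because every point lies on a segment with both ends outside the compact set $[S]$. Then $Y=[\varphi(S)]$ would be compact, which is false. Hence

$$
\varphi^{-1}([\varphi(S)])\subset[S].
$$

For singletons this says that $\varphi$ is injective. The inverse map satisfies the same hypotheses, which gives the reverse inclusion. ∎

### B.2. Proof of Proposition 3.4

By Lemma A.1(3), $\varphi$ maps the interior of $[S]$ onto the interior of $[\varphi(S)]$ when $|S|\le d+1$. By Lemma A.1(4), it is a homeomorphism. The dimensions therefore agree, and both $\varphi$ and $\varphi^{-1}$ preserve saturated sets.

Given $\xi$ and $z$, two applications of Lemma A.4 yield $\eta$ and $\zeta$ with

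$$
H^\circ_{\xi,z}\subset\varphi^{-1}\bigl(H^\circ_{\eta,\varphi(z)}\bigr)\subset H^\circ_{\zeta,z}.
$$

Lemma A.2(1) gives $\zeta=\xi$, so both inclusions are equalities. Taking closures shows that $\varphi$ maps horoballs onto horoballs. The same holds for $\varphi^{-1}$. ∎

### B.3. Proof of Proposition 3.5

Steps 1 and 2 adapt a known principle, that topological equivalences of webs are automatically differentiable [8]. We give the argument because Busemann functions need only be $C^2$. Restricting (3.1) to a geodesic ending at $\xi$ shows that each $f_\xi$ is continuous.

**Step 1: Busemann coordinates.** Fix $p\in X$ and $\xi_0\in\partial X$. Choose $\xi_1,\dots,\xi_n$ so that the vectors $u_i=\operatorname{grad}_pB_{\xi_i}$ form a regular simplex. Put $u_i'=\operatorname{grad}_{\varphi(p)}B_{\xi_i'}$ and $f_i=f_{\xi_i}$.

By (2.1), the open horoballs $H^\circ_{\xi_i,p}$, $i\in I$, have common points arbitrarily near $p$ exactly when some vector has negative inner product with every $u_i$, $i\in I$. This means that $0\notin\operatorname{conv}\{u_i:i\in I\}$. The same criterion holds in $Y$.

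By (3.1), the origin therefore lies in the convex hull of $u_0',\dots,u_n'$ but not in that of any proper subfamily. By Carathéodory's theorem, these vectors span $T_{\varphi(p)}Y$. Thus $u_1',\dots,u_n'$ is a basis in which all coordinates of $u_0'$ are negative.

Consequently $(B_{\xi_i})_{i=1}^n$ and $(B_{\xi_i'})_{i=1}^n$ are $C^2$ coordinates near $p$ and $\varphi(p)$. In them,

$$
\varphi(x_1,\dots,x_n)=(f_1(x_1),\dots,f_n(x_n)). \tag{B.1}
$$

Express $B_{\xi_0}$ and $B_{\xi_0'}$ in these coordinates and freeze all but the first two variables. Equation (3.1) becomes

$$
f_0(a(s,t))=b(f_1(s),f_2(t))
$$

on a rectangle about the coordinates $(s_0,t_0)$ of $p$. Here $a$ and $b$ are $C^2$, and their first partial derivatives do not vanish.

**Step 2: $\varphi$ is a $C^2$ diffeomorphism onto its image.** The monotone function $f_1$ is differentiable almost everywhere. If it is differentiable at $s_1$, then for every $t$ the last equation shows that $f_0$ is differentiable at $a(s_1,t)$, with

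$$
f_0'(a(s_1,t))=\frac{\partial_1b(f_1(s_1),f_2(t))}{\partial_1a(s_1,t)}\,f_1'(s_1). \tag{B.2}
$$

Choose such an $s_1$ close to $s_0$. Then $t\mapsto a(s_1,t)$ is a $C^2$ diffeomorphism onto an open interval containing $B_{\xi_0}(p)$. The right side of (B.2) is continuous in $t$, so $f_0$ is $C^1$ on that interval.

Since $p$ and $\xi_0$ were arbitrary, every $f_\xi$ is $C^1$. The right side of (B.2) is then $C^1$ in $t$, so every $f_\xi$ is $C^2$. By (B.1), $\varphi$ is $C^2$. The argument is local and also applies to $\varphi^{-1}$. In particular, $f_\xi'>0$.

**Step 3: opposite horoballs.** Let $g$ be the metric of $X$, and let $h$ be the pullback of the metric of $Y$, which is $C^1$. Let $\Gamma=\nabla^h-\nabla^g$ be the difference of the Levi-Civita connections. It is a continuous symmetric tensor. Define $L$ by $h(Lv,w)=g(v,w)$.

Fix a $g$-unit vector $v$ at $p$. Choose $\xi^\pm$ with $\operatorname{grad}_pB_{\xi^\pm}=\pm v$, and let $A^\pm$ be the $g$-Hessians of $B_{\xi^\pm}$ at $p$. They are positive semidefinite, and $A^\pm(v,\cdot)=0$.

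For $\xi=\xi^\pm$, the function $F=f_\xi\circ B_\xi$ has $h$-gradient of constant length one, by (3.1). At $p$, this gradient is a nonzero multiple of $Lv$. Hence $\operatorname{Hess}^hF(Lv,\cdot)=0$. On the other hand,

$$
\operatorname{Hess}^hF=f_\xi'\cdot\bigl(\operatorname{Hess}^gB_\xi-dB_\xi\circ\Gamma\bigr)+f_\xi''\,dB_\xi\otimes dB_\xi .
$$

Evaluate at $(Lv,w)$ with $g(v,w)=0$. The two choices of $\xi$ give

$$
A^+(Lv,w)=g\bigl(v,\Gamma(Lv,w)\bigr)=-A^-(Lv,w). \tag{B.3}
$$

Take for $w$ the component $w_0$ of $Lv$ that is $g$-orthogonal to $v$. Then $A^+(w_0,w_0)+A^-(w_0,w_0)=0$. Semidefiniteness forces $A^+(w_0,\cdot)=0$, and so $A^+(Lv,\cdot)=0$. Thus the middle term of (B.3) vanishes for every $w$ with $g(v,w)=0$. Writing $e=Lv$, we obtain

$$
h(e,\Gamma(e,w))=0\qquad\text{whenever }h(e,w)=0 .
$$

By Lemma A.5, $\Gamma=h\otimes Z$ for a vector field $Z$.

**Step 4: exchanging the metrics.** Every point of $\partial Y$ equals some $\xi'$. So Step 3 also applies with $g$ and $h$ exchanged, and gives $\Gamma=g\otimes Z'$.

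Suppose the open set $W=\{\Gamma\ne0\}$ is nonempty. On $W$, the two formulas imply $h=\lambda g$ for a positive function $\lambda$. The unit-gradient condition then reads $\lambda=f_\xi'(B_\xi)^2$ for every $\xi$. So $d\lambda$ is a multiple of every $dB_\xi$, and it vanishes because $n\ge2$. Hence $\lambda$ is locally constant and $\Gamma=0$ on $W$, a contradiction.

Thus $\Gamma\equiv0$, and $\varphi\circ\exp_p=\exp_{\varphi(p)}\circ\,d\varphi_p$. This shows that $\varphi$ is a smooth affine diffeomorphism onto $Y$. ∎

### B.4. Proof of Proposition 3.6

Write $\Sigma=\Sigma_\xi(t)$. Suppose that $\Sigma_\eta(s)$ misses $\Sigma$ and contains a point of $H_\xi(t)$. Being connected, it lies in $\{B_\xi<t\}$. The connected set $\{B_\xi\ge t\}$ then lies on one side of $\Sigma_\eta(s)$. So either $H_\eta(s)\subset H_\xi(t)$ or $H_\eta(s)\cup H_\xi(t)=X$.

In both cases Lemma A.2 shows that $\Sigma_\eta(s)$ is a level set of $B_\xi$. Therefore $N(\Sigma)$ misses $H_\xi(t)$. If $\xi$ is two-sided, both sides of $\Sigma$ are horoballs, and $N(\Sigma)=\varnothing$.

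Now let $\xi$ be one-sided and let $B_\xi(p)>t$. Choose $\eta$ with $\operatorname{grad}_pB_\eta=-\operatorname{grad}_pB_\xi$. The convex function $B_\xi+B_\eta$ is minimal at $p$, so $B_\xi\ge B_\xi(p)$ on the $\eta$-horosphere through $p$. Thus the horospheres through $p$ centered at $\xi$ and at $\eta$ both miss $\Sigma$. They are distinct, since otherwise their signed distance functions would be opposite and $\xi$ would be two-sided. Hence $p\in N(\Sigma)$.

Finally, if $\xi$ is two-sided, then $B_\xi$ is both convex and concave, so its gradient is parallel. Unless $X$ is flat, the values at $p$ of parallel vector fields form a proper subspace of $T_pX$. Density follows from Proposition 2.1(2). ∎

### B.5. Proof of Theorem 3.2

**(1)⇒(2), (4), (5).** The pulled-back metric $h$ is parallel for $g$. Its eigenspaces relative to $g$ are orthogonal parallel distributions with constant eigenvalues. By de Rham's theorem [15, Section IV.6], $X$ splits as a product with $g=\bigoplus g_i$ and $h=\bigoplus c_i^2g_i$.

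By Proposition 2.1(4), the Busemann functions of $h$ are the functions $\sum a_ic_iB_{\xi_i}$. Up to positive multiples and additive constants, these are the Busemann functions of $g$. So $\varphi$ matches horoballs and horospheres. It also preserves depth, since $D(z;\mathbb P)$ is the infimum of the masses of the complements of open horoballs having $z$ on their boundary.

**(2)⇒(3).** By surjectivity, $\varphi(\mu_*(\mathbb P))=\mu_*(\varphi_\#\mathbb P)$. This set is nonempty for every sample.

**(3)⇒(4).** Apply Proposition 3.3 with $k=d+1$, and then Proposition 3.4.

**(4)⇒(1).** The map preserves hulls, so it is a homeomorphism by Proposition 3.4. Apply Lemma A.2(3) and Proposition 3.5.

**(5)⇒(1).** We have $\varphi(N(\Sigma))=N(\varphi(\Sigma))$ for every horosphere $\Sigma$. By Proposition 3.6, $X$ and $Y$ are both flat or both nonflat.

In the flat case, $\varphi$ and its inverse preserve hyperplanes and hence affine subspaces. So the dimensions agree, lines are mapped onto lines, and $\varphi$ is affine by the classical theorem.

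In the nonflat case, $\varphi$ and its inverse preserve horoballs with one-sided centers. By density, each hull is the intersection of the horoballs of this kind that contain it. Thus $\varphi$ preserves hulls. Proposition 3.4 gives (4), and hence (1). ∎

## Appendix C. Proofs for Sections 4 and 5

### C.1. Proof of Theorem 4.1

Theorem 3.2 gives (1)⇒(2), and Proposition 3.3 with $k=2$ gives (2)⇒(3). Assume (3), that is, $\varphi([x,y])=[\varphi(x),\varphi(y)]$ for all $x,y$.

**Step 1: long hulls approach horoballs.** Let $y_j\to\xi\in\partial X$, and fix $x,z\in X$. We claim that, for all large $j$:

- if $B_\xi(z)>B_\xi(x)$, then $z\notin[x,y_j]$;
- if $B_\xi(z)<B_\xi(x)$, then $z\in\operatorname{int}[x,y_j]$.

The first claim follows from Proposition 2.1(3), because $[x,y_j]$ lies in the closed ball about $y_j$ of radius $\operatorname{dist}(x,y_j)$.

Suppose the second fails. Along a subsequence there are $z_j\to z$ and $\eta_j\to\eta$ with

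$$
B_{\eta_j}(z_j)>\max\{B_{\eta_j}(x),B_{\eta_j}(y_j)\}.
$$

By convexity and passage to the limit, $B_\eta\le B_\eta(z)$ on the ray from $x$ to $\xi$. Evaluating at $x$ shows that $\eta\ne\xi$. By visibility, there is a geodesic from $\eta$ to $\xi$, and $B_\eta\to+\infty$ along it. The ray stays within bounded distance of this geodesic, a contradiction.

**Step 2: continuity.** By Step 1, $H^\circ_{\xi,x}$ is the union of the sets $\operatorname{int}[x,y]$ as $y$ runs along the ray from $x$ to $\xi$. By Lemma A.1(3), its image is open. By Lemma A.1(4), the bijection $\varphi$ is an open map. The same holds for its inverse.

**Step 3: conclusion.** Take $y_j\to\xi$. The points $\varphi(y_j)$ leave every compact set, so a subsequence converges to some $\eta\in\partial Y$. Applying Step 1 in both manifolds shows that the open set $\varphi(H^\circ_{\xi,x})$ lies in the closure of $H^\circ_{\eta,\varphi(x)}$, and hence in $H^\circ_{\eta,\varphi(x)}$. The reverse inclusion follows symmetrically.

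The same argument applies to $\varphi^{-1}$, so $\varphi$ matches horoballs and is affine by Theorem 3.2. If it were not a homothety, $X$ would split nontrivially as in Section B.5. A Busemann function of one factor would then be constant along a ray in another factor. Visibility excludes this, as in Step 1. ∎

### C.2. Proof of Theorem 4.2

Fix $p\in X$. For $u\in S_pX$, let $F_u=B_\xi-B_\xi(p)$ have gradient $u$ at $p$. Let $\widetilde F_u$ be the unique positive multiple of a function $(B_\eta-B_\eta(\varphi(p)))\circ\varphi$, $\eta\in\partial Y$, that has gradient $u$ at $p$. Both families, and their differentials, are jointly continuous in $u$ and the point. For a finite measure $\nu$,

$$
D(z;\nu)=\inf_u\nu\{F_u\ge F_u(z)\},\qquad D(\varphi(z);\varphi_\#\nu)=\inf_u\nu\{\widetilde F_u\ge\widetilde F_u(z)\}.
$$

Steps 1–4 show that

$$
\{F_u<0\}=\{\widetilde F_u<0\}\qquad\text{for all }u. \tag{C.1}
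$$

Suppose that this fails for $u_0$, and complete $u_0$ to a regular simplex $u_0,\dots,u_n$.

**Step 1: a set on which the geometries disagree.** None of our functions has a critical point. So there is a closed ball $E$ on which $F_{u_0}$ and $\widetilde F_{u_0}$ have opposite signs and no $F_{u_i}$ or $\widetilde F_{u_i}$ vanishes. Put $\epsilon_i=1$ if $F_{u_i}>0$ on $E$, and $\epsilon_i=0$ otherwise. Define $\tilde\epsilon_i$ in the same way.

Since $\sum u_i=0$, inequality (2.1) in $X$ and in $Y$ gives $\sum F_{u_i}\ge0$ and $\sum\widetilde F_{u_i}\ge0$. So neither $(\epsilon_i)$ nor $(\tilde\epsilon_i)$ is identically zero. As $\epsilon_0\ne\tilde\epsilon_0$, it follows that

$$
\epsilon_i-\tilde\epsilon_i\ \text{ is not constant in }i. \tag{C.2}
$$

Choose compact neighborhoods $U_i\subset S_pX$ of $u_i$ so small that, for $u\in U_i$, the signs on $E$ are unchanged and $\langle u,u_j\rangle<0$ for all $j\ne i$.

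**Step 2: a law with prescribed minimizing directions.** On $T_pX$, put $c(y)=\sum_i\langle u_i,y\rangle^3$. Let $\rho$ be a smooth radial probability density that is positive exactly on the open unit ball. Let $\mathbb Q$ have density $\rho\cdot(1+c/(n+2))$, and put

$$
q(u,y)=\mathbb Q\{y':\langle u,y'-y\rangle\ge0\}.
$$

For a unit vector $u$, write $t_i=\langle u,u_i\rangle$. A standard Gaussian vector $Z$ satisfies

$$
\mathbb E\bigl[\langle u_i,Z\rangle^3\,\mathbf 1\{\langle u,Z\rangle\ge0\}\bigr]=\frac{3t_i-t_i^3}{\sqrt{2\pi}},
$$

and the sum over $i$ is $-c(u)/\sqrt{2\pi}$. By homogeneity of $c$, replacing the Gaussian density by $\rho$ changes only the positive constant. Hence $q(u,0)=\frac12-\lambda c(u)$ with $\lambda>0$.

By (A.1), $c(u)$ differs by a constant from $\sum_i(t_i-1)(t_i+1/n)^2$. This sum is nonpositive and vanishes exactly at $u_0,\dots,u_n$. So $q(\cdot,0)$ attains its minimum $q_*$ exactly at these vectors.

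Choose $\kappa>0$ and a closed ball $V$ about $0$, of radius less than one, such that

$$
q(u,y)\ge q_*+\kappa\qquad\text{for }y\in V,\ u\notin\textstyle\bigcup_iU_i. \tag{C.3}
$$

Put $q_i(y)=\min_{u\in U_i}q(u,y)$. Then $q_i(0)=q_*$. For $y\ne0$ we have $\min_iq_i(y)<q_*$, because some $\langle u_i,y\rangle$ is positive. Fix $0<\delta<\kappa$ such that $\min_iq_i+\delta<q_*$ on $\partial V$.

**Step 3: shrinking the law.** Let $\mathbb Q_r$ be the image of $\mathbb Q$ under $y\mapsto\exp_p(ry)$. Let $\mathbb M$ be a probability measure with smooth density supported in $E$. Put $\nu_r=\mathbb Q_r+\delta\,\mathbb M$, which has a smooth, compactly supported density.

As $r\to0$, we have $r^{-1}F_u(\exp_p(ry))\to\langle u,y\rangle$, uniformly for $u\in S_pX$ and $\|y\|\le1$. Since $\mathbb Q$ has bounded density and bounded support, the $\mathbb Q_r$-mass of $\{F_u\ge F_u(\exp_p(ry))\}$ converges uniformly to $q(u,y)$. For $u\in U_i$ and small $r$, its $\mathbb M$-mass equals $\epsilon_i$. By (C.3) and $\delta<\kappa$, the remaining directions do not affect the infimum when $y\in V$ and $r$ is small.

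The same statements hold for $\widetilde F_u$. Thus, uniformly on $V$,

$$
\begin{aligned}
D(\exp_p(ry);\nu_r)&\to G(y):=\min_i\,(q_i(y)+\delta\epsilon_i),\\
D(\varphi(\exp_p(ry));\varphi_\#\nu_r)&\to\widetilde G(y):=\min_i\,(q_i(y)+\delta\tilde\epsilon_i).
\end{aligned}
$$

**Step 4: there is no common median.** By compatibility, there is $z_r\in\mu_*(\nu_r)$ with $\varphi(z_r)\in\mu_*(\varphi_\#\nu_r)$. We have $G(0)\ge q_*>\max_{\partial V}G$, and depth regions are geodesically convex [14, Theorem 3.2]. Hence $z_r=\exp_p(ry_r)$ with $y_r\in V$ for small $r$. A subsequential limit $y$ maximizes both $G$ and $\widetilde G$ on $V$, and it is interior to $V$.

All $n+1$ terms in the minimum defining $G(y)$ must be equal. Indeed, suppose that term $j$ exceeds the minimum, and move $y$ slightly in the direction $u_j$. This strictly increases $q(u,y)$ for every $u\in U_i$ with $i\ne j$. By compactness it increases each such $q_i$, and therefore increases $G$, which is impossible.

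The same reasoning applies to $\widetilde G$. Subtracting shows that $\epsilon_i-\tilde\epsilon_i$ is constant, contrary to (C.2). This proves (C.1).

**Step 5: conclusion.** Fix $\eta\in\partial Y$. By (C.1), for each $p$ the set $\{B_\eta\circ\varphi<B_\eta(\varphi(p))\}$ is an open horoball $H^\circ_{\xi,p}$. These sets are nested as $p$ varies, so $\xi$ is independent of $p$ by Lemma A.2(1). Thus $B_\eta\circ\varphi$ is a strictly increasing function of $B_\xi$.

The correspondence between $\eta$ and $\xi$ is bijective, since at a fixed $p$ both are parametrized by $u\in S_pX$. So (3.1) holds, and Proposition 3.5 applies. ∎

### C.3. Proof of Corollary 5.1

(1) By Theorem 3.2 applied to the identity map, the medians agree exactly when the second metric is parallel for the first. The holonomy group is the product of the holonomy groups of the $X_i$, each acting irreducibly and nontrivially on its own factor [15, Sections IV.5–6]. An invariant inner product is therefore block diagonal. It is arbitrary on $\mathbb R^k$ and a multiple of $g_i$ on each other block. Conversely, every metric of this form is parallel.

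(2) By Theorem 3.2 and part (1), the map is a homothety, with some ratio $c$. Suppose $c\ne1$. After inverting the map if necessary, we may assume $c<1$, so its iterates converge to a fixed point. The curvature tensor then satisfies $\|R\|(x)=c^{2j}\|R\|(\varphi^j(x))\to0$ for every $x$. So $X$ is flat, which contradicts irreducibility in dimension at least two. ∎
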